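\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SB}{\mathbb{S}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ricc}{Ricc}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[The Gaussian Sinkhorn algorithm: a short proof]{The Gaussian Sinkhorn algorithm: a short proof of sharp exponential convergence to the Schr\"odinger bridge}
\author{Claude}
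\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For Gaussian marginals and a linear Gaussian reference transition, Akyildiz, Del Moral and Miguez computed the Schr\"odinger bridge and showed that the Sinkhorn algorithm approaches it at a sharp exponential rate. Their proof rests on a Floquet-type theory of Riccati difference equations.

This article gives an elementary proof in the same generality and with the same rate. After a change of coordinates, both half-steps of the algorithm are the same map $w\mapsto(g^{-1}+w)^{-1}$, with $g$ diagonal. This map has a positive and a negative fixed point. The positive one is the bridge. The formula for the difference of two inverses, applied at both fixed points, gives the rate and the iterates in closed form. No result on Riccati equations is used.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Transport problems}

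Let $\eta,\mu$ be probability measures on $\RR^d$, and let $\Ca(\eta,\mu)$ be the set of their couplings. For a Markov transition $\Ka$ we write $(\eta\times\Ka)(d(x,y)):=\eta(dx)\Ka(x,dy)$, and $\eta\Ka$ for the second marginal of this measure. A superscript $\flat$ exchanges the two coordinates, and $\Ent$ denotes relative entropy. Given a reference measure $\Pa_0=\eta\times\Ka_0$, the Schr\"odinger bridge is
\begin{equation}\label{bridge}
\argmin_{\Pa\in\Ca(\eta,\mu)}\Ent(\Pa\,|\,\Pa_0).
\end{equation}

The Sinkhorn algorithm starts from $\Pa_0$ and projects, in relative entropy, on the two marginal constraints in turn. By the chain rule for entropy, each projection replaces one marginal and keeps the conditional law of the other coordinate. The iterates are therefore
\[
\Pa_{2n}=\eta\times\Ka_{2n}\quad\text{and}\quad\Pa_{2n+1}=(\mu\times\Ka_{2n+1})^\flat,
\]
where, with $\pi_{2n}:=\eta\Ka_{2n}$ and $\pi_{2n+1}:=\mu\Ka_{2n+1}$, the transitions are given by Bayes' rule:
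\begin{equation}\label{sinkhorn}
(\eta\times\Ka_{2n})^\flat=\pi_{2n}\times\Ka_{2n+1}
\quad\text{and}\quad
(\mu\times\Ka_{2n+1})^\flat=\pi_{2n+1}\times\Ka_{2n+2}.
\end{equation}

\subsection{Gaussian models}

Write $\nu_{m,\sigma}$ for the Gaussian law with mean $m$ and covariance $\sigma\succ0$. Let $\Theta$ be the set of triples $\theta=(\alpha,\beta,\tau)$ with $\alpha\in\RR^d$, $\beta$ an invertible $d\times d$ matrix and $\tau\succ0$, and put $K_\theta(x,\cdot):=\nu_{\alpha+\beta x,\tau}$. We work with the model of \cite{adm}:
\begin{equation}\label{model}
\eta=\nu_{m,\sigma},\qquad\mu=\nu_{\ov m,\ov\sigma},\qquad\Ka_0=K_\theta\quad\text{with}\quad\theta\in\Theta.
\end{equation}
None of these matrices are assumed to commute. With a prime for transposition, set
\begin{equation}\label{def-r}
\chi:=\tau^{-1}\beta,\qquad
\gamma:=\ov\sigma^{1/2}\chi\,\sigma^{1/2},\qquad
\varpi:=(\gamma\gamma')^{-1},\qquad
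r:=-\frac{\varpi}{2}+\Big(\varpi+\frac{\varpi^2}{4}\Big)^{1/2}.
\end{equation}
The bridge parameter $\SB(\theta):=(\iota,\kappa,\varsigma)$ and the rate $\rho$ found in \cite{adm} are
\begin{equation}\label{def-S}
\varsigma:=\ov\sigma^{1/2}r\,\ov\sigma^{1/2},\qquad
\kappa:=\varsigma\chi,\qquad
\iota:=\ov m-\kappa m,\qquad
\rho:=(1+\lambda_{\min}(r+\varpi))^{-2}.
\end{equation}
The dual objects $\ov\varpi,\ov r,\ov\varsigma,\ov\kappa,\ov\iota,\ov\rho$ are defined by the same formulae after exchanging $(m,\sigma,\chi)$ with $(\ov m,\ov\sigma,\chi')$. For example, $\ov\varpi=(\gamma'\gamma)^{-1}$.

\subsection{Motivation and related work}

The main result of Akyildiz, Del Moral and Miguez \cite{adm} has two parts. The bridge is $\eta\times K_{\SB(\theta)}$ (their Theorem 3.1), and the Sinkhorn iterates converge to it at the rate $\rho$ (their Theorem 5.1, with Corollaries 5.4 and 5.6). They reduce the algorithm to two Riccati equations (their Theorem 4.3) and obtain the rate from the Floquet-type representation of Del Moral and Horton \cite[Theorem 1.3]{dh}. The 2026 survey \cite[Eq.~(1.23)]{dj} takes the rate from the same representation. Methods designed for larger classes of marginals, such as \cite{chiarini,dm}, also give exponential convergence, with weaker rates in the Gaussian case; see \cite[Section 8.1]{adm}.

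Closed forms for Gaussian bridges appear in \cite{bojilov,janati,mallasto}, and general Gaussian reference couplings are treated in \cite{freulon}. Spectral treatments of the static problem can be found in \cite{le,yun}. The closest precursor of our recursion is Proposition 2 of Janati, Muzellec, Peyr\'e and Cuturi \cite{janati}, which writes the algorithm for the quadratic cost as a matrix continued fraction of period two.

The devices used below are classical. The coordinates are a rescaling of Hotelling's canonical variates \cite{hotelling}, and optimality is checked by Csisz\'ar's Pythagorean identity \cite{csiszar}. Comparing an orbit with two fixed points is the textbook way to iterate a scalar M\"obius map. Matrix versions of this idea are familiar in control theory \cite{vaughan}; a difference formula and a negative fixed point both occur in \cite[Lemma 2.2 and Remark 3.2]{dh}. Our fixed point equation is a case of $X=Q+NX^{-1}N'$, whose solutions and iterations are studied in \cite{ferrante,guo}. What we add is the reduction of the whole algorithm to one such recursion, in which gain and covariance are the same matrix. One identity then controls all the parameters.

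\subsection{Main contributions}

\begin{itemize}
\item We prove both parts of the main result of \cite{adm} for every model \eqref{model}; see Theorems \ref{th-bridge} and \ref{th-main}. The proof needs only the singular value decomposition, completion of a square and the positivity of relative entropy.
\item The same computation gives the iterates in closed form in any dimension (Remark \ref{rk-closed}) and matching lower bounds (Remark \ref{rk-sharp}). It also shows that the two rates $\rho$ and $\ov\rho$ of \cite{adm} are equal.
\item The Riccati equations of \cite{adm}, and its convergence estimates in entropy, in Wasserstein distance and for the potentials, follow as corollaries.
\end{itemize}

\subsection{Outline of the paper}

Section \ref{s-back} sets up the coordinates. Section \ref{s-bridge} identifies the bridge, Section \ref{s-sink} solves the Sinkhorn recursion and Section \ref{s-quant} reads off the rate. Potentials are treated in Section \ref{s-pot}, and Section \ref{s-disc} compares the argument with the original one. The appendix proves the corollaries, none of which is needed for the theorems.

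\section{Background}\label{s-back}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The norm of a triple is the sum of the norms of its entries. The letter $c$ stands for finite constants that depend only on the model \eqref{model}.

\subsection{Balanced coordinates}

Take a singular value decomposition $\gamma=\ov O\,g\,O'$, with $O,\ov O$ orthogonal and $g$ diagonal with entries $g_1\geq\dots\geq g_d>0$. The matrices
\[
A:=\sigma^{1/2}O\,g^{-1/2}\quad\text{and}\quad\ov A:=\ov\sigma^{1/2}\ov O\,g^{-1/2}
\]
satisfy
\begin{equation}\label{balance}
AgA'=\sigma,\qquad\ov Ag\ov A'=\ov\sigma,\qquad\ov A'\chi A=I.
\end{equation}
We define the \emph{balanced coordinates} $(u,v)$ by
\[
x=m+Au\quad\text{and}\quad y=\ov m+\ov Av.
\]
In these coordinates $\eta$ and $\mu$ are the same measure $\nu:=\nu_{0,g}$. The change of variables acts on each factor separately, so it preserves \eqref{bridge} and \eqref{sinkhorn}.

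Consider the diagonal matrix
\begin{equation}\label{def-k}
k:=\Big(I+\frac{g^{-2}}{4}\Big)^{1/2}-\frac{g^{-1}}{2},
\quad\text{which satisfies}\quad
k^{-1}=g^{-1}+k\quad\text{and}\quad0\prec k\prec I.
\end{equation}

\begin{lem}\label{lem-k}
We have $\varsigma=\ov Ak\ov A'$, $\ov\varsigma=AkA'$ and $\rho=\ov\rho=\|k\|^4<1$.
\end{lem}

\begin{proof}
Since $\varpi=\ov Og^{-2}\ov O'$, formula \eqref{def-r} gives $r=\ov Og^{-1}k\,\ov O'$, and hence $\varsigma=\ov Ak\ov A'$. By \eqref{def-k},
\[
\ov O'(I+r+\varpi)\ov O=I+g^{-1}(k+g^{-1})=(k+g^{-1})k^{-1}=k^{-2},
\]
so $\rho=\|k\|^4$. For the dual objects, replace $\ov O$ by $O$.
\end{proof}

\subsection{A conjugate Gaussian family}

For $e\in\RR^d$ and $w\succ0$, let
\[
L_{e,w}(u,\cdot):=\nu_{e+wu,\,w}.
\]
The gain of this transition equals its covariance. By \eqref{balance} we have $A^{-1}=\ov A'\chi$. Thus $L_{e,w}$, used as a transition from $u$ to $v$, reads in the original coordinates
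\begin{equation}\label{dict}
x\longmapsto\nu_{\ov m+\ov Ae+t\chi(x-m),\;t}\quad\text{with}\quad t:=\ov Aw\ov A'.
\end{equation}
When it is used from $v$ to $u$, exchange $(x,m,A,\chi)$ with $(y,\ov m,\ov A,\chi')$. Since $\tau\chi=\beta$, the reference transition $K_\theta$ is $L_{e_0,w_0}$, where $e_0$ and $w_0\succ0$ are defined by
\begin{equation}\label{init}
\ov m+\ov Ae_0=\alpha+\beta m\quad\text{and}\quad\ov Aw_0\ov A'=\tau.
\end{equation}

\begin{lem}\label{lem-bayes}
We have $(\nu\times L_{e,w})^\flat=\nu_{e,s}\times L_{e^+,w^+}$, where
\[
s=wgw+w,\qquad w^+=(g^{-1}+w)^{-1},\qquad e^+=-w^+e.
\]
\end{lem}

\begin{proof}
Under $\nu\times L_{e,w}$, the variable $v$ is Gaussian with mean $e$ and covariance $wgw+w$. The joint density is proportional to
\begin{equation}\label{density}
\exp\Big(-\frac12\,u'(g^{-1}+w)u+u'(v-e)-\frac12\,(v-e)'w^{-1}(v-e)\Big).
\end{equation}
For fixed $v$, this is proportional to the Gaussian density in $u$ with covariance $w^+$ and mean $w^+(v-e)$.
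\end{proof}

\section{Bridges and transport maps}\label{s-bridge}

The next statement contains Theorem 3.1 of \cite{adm}, together with the formula for the reverse transition.

\begin{theo}\label{th-bridge}
The unique solution of \eqref{bridge}, among all couplings, is
\[
\Pa_\star:=\eta\times K_{\SB(\theta)}=\big(\mu\times K_{(\ov\iota,\ov\kappa,\ov\varsigma)}\big)^\flat.
\]
\end{theo}

\begin{proof}
By \eqref{dict} and Lemma \ref{lem-k}, both transitions in the statement are $L_{0,k}$ in balanced coordinates. For $(e,w)=(0,k)$, Lemma \ref{lem-bayes} gives $s=kg(k+g^{-1})=g$ and $(e^+,w^+)=(0,k)$. Hence $\nu\times L_{0,k}$ is a symmetric coupling of $\nu$ with itself. This proves the displayed equality and shows that $\Pa_\star\in\Ca(\eta,\mu)$.

The only term of \eqref{density} that involves both variables is $u'v$, and it does not depend on $(e,w)$. Therefore $\log(d\Pa_\star/d\Pa_0)=f(u)+h(v)$ for two polynomials $f$ and $h$. Every $\Pa\in\Ca(\nu,\nu)$ then satisfies
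\[
\Ent(\Pa\,|\,\Pa_0)=\Ent(\Pa\,|\,\Pa_\star)+\int(f+h)\,d\nu.
\]
The integral is a finite constant, so the minimum is attained at $\Pa_\star$ and nowhere else.
\end{proof}

\section{Sinkhorn algorithm}\label{s-sink}

\subsection{Gaussian Sinkhorn equations}

In balanced coordinates the even and odd steps obey the same rule.

\begin{theo}\label{th-rec}
In balanced coordinates, $\Ka_n=L_{e_n,w_n}$ and $\pi_n=\nu_{e_n,s_n}$ for every $n\geq0$, where
\begin{equation}\label{rec}
w_{n+1}=(g^{-1}+w_n)^{-1},\qquad
e_{n+1}=-w_{n+1}e_n,\qquad
s_{n+1}-g=-w_{n+1}(s_n-g)w_{n+1}.
\end{equation}
\end{theo}

\begin{proof}
Both equations in \eqref{sinkhorn} read $(\nu\times\Ka_n)^\flat=\pi_n\times\Ka_{n+1}$. Induction from \eqref{init} with Lemma \ref{lem-bayes} gives everything except the last recursion. For that one, take covariances in $\nu\Ka_{n+1}=\pi_{n+1}$ and in $\pi_n\Ka_{n+1}=\nu$:
\[
s_{n+1}=w_{n+1}gw_{n+1}+w_{n+1}\quad\text{and}\quad g=w_{n+1}s_nw_{n+1}+w_{n+1}.
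\]
Now subtract.
\end{proof}

By \eqref{dict}, in the original coordinates we have $\pi_n=\nu_{m_n,\sigma_n}$ and $\Ka_n=K_{\theta_n}$ with $\theta_n=(\alpha_n,\beta_n,\tau_n)$, where $\theta_0=\theta$ and
\begin{equation}\label{back}
\begin{gathered}
\tau_{2n}=\ov Aw_{2n}\ov A',\qquad m_{2n}=\ov m+\ov Ae_{2n},\qquad\sigma_{2n}=\ov As_{2n}\ov A',\\
\beta_{2n}=\tau_{2n}\chi,\qquad\alpha_{2n}=m_{2n}-\beta_{2n}m.
\end{gathered}
\end{equation}
For odd indices, exchange $(m,A,\chi)$ with $(\ov m,\ov A,\chi')$.

\subsection{Two fixed points}

The matrix $w_0$ need not commute with $g$, so \eqref{rec} does not split into scalar recursions. The following proposition is the heart of the proof.

\begin{prop}\label{prop-key}
Let $B_n:=w_nw_{n-1}\cdots w_1$, with $B_0:=I$. For every $n\geq0$ we have
\begin{equation}\label{errors}
w_n-k=B_n(w_0-k)(-k)^n,\qquad
e_n=(-1)^nB_ne_0,\qquad
s_n-g=(-1)^nB_n(s_0-g)B_n',
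\end{equation}
and
\begin{equation}\label{product}
B_n=(w_n+k^{-1})\,k^n\,(w_0+k^{-1})^{-1}.
\end{equation}
In particular, $\|B_n\|\leq b\,\|k\|^n$ with $b:=\|k\|\,\|g+k^{-1}\|$.
\end{prop}

\begin{proof}
The formulae for $e_n$ and $s_n$ are immediate from \eqref{rec}. By \eqref{def-k}, both $z=k$ and $z=-k^{-1}$ solve $z^{-1}=g^{-1}+z$. For either choice,
\[
w_{n+1}-z=w_{n+1}\,(z^{-1}-w_{n+1}^{-1})\,z=w_{n+1}\,(w_n-z)\,(-z),
\]
and therefore
\[
w_n-z=B_n\,(w_0-z)\,(-z)^n.
\]
The choice $z=k$ completes \eqref{errors}. The choice $z=-k^{-1}$ gives \eqref{product}, because $w_0+k^{-1}\succ0$ is invertible.

For $n\geq1$, the bound follows from \eqref{product}, since $0\prec w_n\preceq g$ and $0\prec(w_0+k^{-1})^{-1}\preceq k$. For $n=0$ it holds because $b\geq1$.
\end{proof}

\begin{rmk}\label{rk-closed}
Put $C:=(w_0+k^{-1})^{-1}(w_0-k)$. Substituting \eqref{product} in \eqref{errors} gives
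\begin{equation}\label{cross}
(w_n+k^{-1})^{-1}(w_n-k)=(-k)^nCk^n.
\end{equation}
The left side equals $I-(w_n+k^{-1})^{-1}(k+k^{-1})$. Solving for $w_n$, we obtain
\[
w_n=(k+k^{-1})\big(I-(-k)^nCk^n\big)^{-1}-k^{-1}.
\]
With \eqref{back}--\eqref{product}, this expresses every Sinkhorn parameter without recursion. See \cite[Corollary 1.4]{dh} for a related formula for general Riccati equations.
\end{rmk}

\subsection{Riccati difference equations}

Two steps of \eqref{rec} give back Theorem 4.3 of \cite{adm}. The proof is in Appendix \ref{app}.

\begin{cor}\label{cor-ricc}
Set $\upsilon_{2n}:=\ov\sigma^{-1/2}\tau_{2n}\ov\sigma^{-1/2}$, $\upsilon_{2n+1}:=\sigma^{-1/2}\tau_{2n+1}\sigma^{-1/2}$ and $\Ricc_\varpi(\upsilon):=(I+(\varpi+\upsilon)^{-1})^{-1}$. For every $n\geq0$,
\begin{align*}
\upsilon_{2n+1}^{-1}&=I+\gamma'\upsilon_{2n}\gamma,&\upsilon_{2n+2}^{-1}&=I+\gamma\,\upsilon_{2n+1}\gamma',\\
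\upsilon_{2n+2}&=\Ricc_\varpi(\upsilon_{2n}),&\upsilon_{2n+3}&=\Ricc_{\ov\varpi}(\upsilon_{2n+1}).
\end{align*}
\end{cor}

\section{Quantitative estimates}\label{s-quant}

\subsection{The exponential stability theorem}

The next statement contains Theorem 5.1 and Corollaries 5.4 and 5.6 of \cite{adm}.

\begin{theo}\label{th-main}
For every model \eqref{model} there is $c<\infty$ such that, for all $n\geq0$,
\begin{gather}
\|\tau_{2n}-\varsigma\|\vee\|\tau_{2n}^{1/2}-\varsigma^{1/2}\|\vee\|\beta_{2n}-\kappa\|\leq c\,\rho^n\,\|\tau_0-\varsigma\|,\label{main1}\\
\|m_{2n}-\ov m\|\leq c\,\rho^{n/2}\,\|m_0-\ov m\|,\qquad
\|\sigma_{2n}-\ov\sigma\|\leq c\,\rho^n\,\|\sigma_0-\ov\sigma\|,\label{main2}\\
\|\theta_{2n}-\SB(\theta)\|\leq c\,\rho^n\,\|\tau_0-\varsigma\|+c\,\rho^{n/2}\,\|m_0-\ov m\|.\label{main3}
\end{gather}
The same bounds hold with the indices $(2n,0)$ replaced by $(2n+1,1)$ and the limits $(\ov m,\ov\sigma,\iota,\kappa,\varsigma)$ replaced by $(m,\sigma,\ov\iota,\ov\kappa,\ov\varsigma)$.
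\end{theo}

\begin{proof}
By \eqref{back}, \eqref{balance} and Lemma \ref{lem-k},
\[
\tau_{2n}-\varsigma=\ov A(w_{2n}-k)\ov A',\qquad m_{2n}-\ov m=\ov Ae_{2n},\qquad\sigma_{2n}-\ov\sigma=\ov A(s_{2n}-g)\ov A'.
\]
Take norms in \eqref{errors}, using $\|k^{2n}\|=\rho^{n/2}$ and $\|B_{2n}\|\leq b\rho^{n/2}$. With $a:=\|\ov A\|\,\|\ov A^{-1}\|$, this gives the bounds on $\tau_{2n}$, $m_{2n}$ and $\sigma_{2n}$, with the constants $a^2b$, $ab$ and $a^2b^2$ respectively. The bound on $\beta_{2n}$ and \eqref{main3} then follow from
\[
\beta_{2n}-\kappa=(\tau_{2n}-\varsigma)\chi\quad\text{and}\quad\alpha_{2n}-\iota=(m_{2n}-\ov m)-(\beta_{2n}-\kappa)m.
\]

For the square roots we use a standard argument (compare \cite{hemmen}). Let $\xi$ be a unit eigenvector of the symmetric matrix $D:=\tau_{2n}^{1/2}-\varsigma^{1/2}$, with eigenvalue $\pm\|D\|$. Since $\tau_{2n}-\varsigma=\tau_{2n}^{1/2}D+D\varsigma^{1/2}$,
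\[
\|\tau_{2n}-\varsigma\|\geq|\xi'(\tau_{2n}-\varsigma)\xi|=\|D\|\;\xi'(\tau_{2n}^{1/2}+\varsigma^{1/2})\xi\geq\lambda_{\min}(\varsigma)^{1/2}\,\|D\|.
\]

Finally, the shifted sequence $(e_{n+1},w_{n+1},s_{n+1})_{n\geq0}$ also solves \eqref{rec}. The same proof, with $(m,A,\chi)$ and $(\ov m,\ov A,\chi')$ exchanged, therefore covers odd indices.
\end{proof}

\begin{rmk}[Sharpness]\label{rk-sharp}
We have $k_{11}=\|k\|$ and $\|(w_n+k^{-1})^{-1}\|\leq1$. Take the $(1,1)$ entry of \eqref{cross}, and the first entry of the identity $(w_n+k^{-1})^{-1}e_n=(-k)^n\zeta$, where $\zeta:=(w_0+k^{-1})^{-1}e_0$. This gives
\[
\|w_{2n}-k\|\geq|C_{11}|\,\rho^n\quad\text{and}\quad\|e_{2n}\|\geq|\zeta_1|\,\rho^{n/2}.
\]
Fix the marginals and $\chi$, which fixes $\rho$. By \eqref{init}, every pair $(e_0,w_0)$ with $w_0\succ0$ comes from some $\theta=(\alpha,\tau\chi,\tau)$. The numbers $C_{11}$ and $\zeta_1$ are rational functions of this pair, and both are nonzero at $w_0=2k$, $e_0=(1,0,\dots,0)'$. Hence the rates for $\tau_{2n}$ and $m_{2n}$ are exact for almost every $(\alpha,\tau)$.
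\end{rmk}

\subsection{Relative entropy estimates}

Let $\WW_p$ denote the Wasserstein distance of order $p\geq1$. The next result, proved in Appendix \ref{app}, implies Corollaries 5.7 and 5.8 of \cite{adm}. Here the entropy bound holds from $n=0$, and its covariance term has order $\rho^{2n}$.

\begin{cor}\label{cor-ent}
For all $n\geq0$, with $c_p$ depending only on the model and on $p$,
\begin{align*}
\Ent(\Pa_{2n}\,|\,\Pa_\star)\vee\Ent(\Pa_\star\,|\,\Pa_{2n})&\leq c\,\big(\rho^{2n}\|\tau_0-\varsigma\|^2+\rho^n\|m_0-\ov m\|^2\big),\\
\WW_p(\Pa_{2n},\Pa_\star)&\leq c_p\,\big(\rho^n\|\tau_0-\varsigma\|+\rho^{n/2}\|m_0-\ov m\|\big).
\end{align*}
\end{cor}

\section{Schr\"odinger potential functions}\label{s-pot}

Let $q(x,y)$ be the density of $K_\theta(x,dy)$, let $e^{-U_0}$ be the density of $\eta$, and put $V_0:=0$. By \eqref{sinkhorn}, one passes from $\Pa_{2n}$ to $\Pa_{2n+2}$ by multiplying by $(d\mu/d\pi_{2n})(y)$ and then by $(d\eta/d\pi_{2n+1})(x)$. Thus $\Pa_{2n}$ has density $e^{-U_{2n}(x)}q(x,y)e^{-V_{2n}(y)}$, with the Sinkhorn potentials
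\begin{equation}\label{pot}
V_{2n+2}:=V_{2n}+\log\frac{d\pi_{2n}}{d\mu}\quad\text{and}\quad U_{2n+2}:=U_{2n}+\log\frac{d\pi_{2n+1}}{d\eta}.
\end{equation}
The following corollary recovers the convergence estimates of \cite[Section 6.2]{adm} for these functions. Its proof is in Appendix \ref{app}.

\begin{cor}\label{cor-pot}
For all $n\geq0$,
\begin{align*}
V_{2n}(\ov m+y)-V_{2n}(\ov m)&=y'\big(\tau^{-1}(m_0-\ov m)-\tau_{2n}^{-1}(m_{2n}-\ov m)\big)+\tfrac12\,y'(\tau_{2n}^{-1}-\tau^{-1})y,\\
U_{2n}(m+x)-U_{2n}(m)&=x'\big(\chi'(\ov m-m_0)-\tau_{2n+1}^{-1}(m_{2n+1}-m)\big)+\tfrac12\,x'(\tau_{2n+1}^{-1}-\beta'\chi)x.
\end{align*}
The pointwise limits $\UU:=\lim U_{2n}$ and $\VV:=\lim V_{2n}$ exist, and $\Pa_\star$ has density $e^{-\UU(x)}q(x,y)e^{-\VV(y)}$. Moreover, for all $z\in\RR^d$,
\[
|(U_{2n}-\UU)(m+z)|\vee|(V_{2n}-\VV)(\ov m+z)|\leq c\,\big(\rho^n+\rho^{n/2}\|z\|+\rho^n\|z\|^2\big).
\]
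\end{cor}

\section{Discussion}\label{s-disc}

\subsection{Comparison with the Riccati approach}

The difficulty in Theorem \ref{th-main} is to bound a product of noncommuting, time-dependent matrices at the rate of its limiting factor. In \cite{adm} this takes several stages. The gains are expressed through the covariances, and two dual Riccati equations are derived. These are converted to an auxiliary Riccati equation, to which the Floquet-type theorem of \cite{dh} applies, and the resulting factor is bounded through Gramian matrices. A further lemma links that product to the Gibbs-loop gains, which drive the marginals.

In balanced coordinates the gains are the covariances, and the algorithm is its own dual. The same product $B_n$ thus appears in all three errors \eqref{errors}. The identity that produces $B_n$ at the fixed point $k$ also evaluates it at the fixed point $-k^{-1}$. The resulting formula \eqref{product} takes the place of the Floquet representation, and the only matrix to invert in it is positive definite and independent of $n$. This shortcut uses the symmetry of the Sinkhorn problem and the invertibility of $\beta$, which \cite{adm} also assumes. It does not reprove the results of \cite{dh} for general Riccati equations.

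\subsection{Interpretation of the rate}

Under $\Pa_\star$ the pairs $(u_i,v_i)$ are independent, and the $i$-th pair has correlation $k_{ii}$. The factor $\rho^{1/2}=\|k\|^2$ that governs the means is therefore the square of the largest canonical correlation of the bridge. This agrees with the asymptotic rate for matrix scaling, which is the square of the second singular value of the limiting doubly stochastic matrix \cite{knight}.

\appendix
\section{Proofs of the corollaries}\label{app}

\subsection*{Proof of Corollary \ref{cor-ricc}}

By \eqref{back},
\[
\upsilon_{2n}=\ov Og^{-1/2}w_{2n}g^{-1/2}\ov O'\quad\text{and}\quad\upsilon_{2n+1}=Og^{-1/2}w_{2n+1}g^{-1/2}O'.
\]
Hence \eqref{rec} gives $\upsilon_{2n+1}^{-1}=I+Og^{1/2}w_{2n}g^{1/2}O'=I+\gamma'\upsilon_{2n}\gamma$. Exchanging $O$ and $\ov O$ gives $\upsilon_{2n+2}^{-1}=I+\gamma\upsilon_{2n+1}\gamma'$. The first of these identities can be written $(\gamma\upsilon_{2n+1}\gamma')^{-1}=\varpi+\upsilon_{2n}$. Inserting it in the second yields $\upsilon_{2n+2}=\Ricc_\varpi(\upsilon_{2n})$. The odd case is symmetric.\qed

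\subsection*{Proof of Corollary \ref{cor-ent}}

Both $\Pa_{2n}$ and $\Pa_\star$ have first marginal $\eta$. Their conditional laws given $x$ are Gaussian, with covariances $\tau_{2n}$ and $\varsigma$, and with means that differ by
\[
\delta_n(x):=(m_{2n}-\ov m)+(\beta_{2n}-\kappa)(x-m).
\]
If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $t_2^{-1/2}t_1t_2^{-1/2}$, then
\[
2\Ent(\nu_{a_1,t_1}\,|\,\nu_{a_2,t_2})=\|t_2^{-1/2}(a_1-a_2)\|^2+\sum_i(\lambda_i-1-\log\lambda_i).
\]
We also have $\lambda-1-\log\lambda\leq(\lambda-1)^2/\lambda$. The matrices $\tau_{2n}\succ0$ converge to $\varsigma\succ0$, so they and their inverses are bounded. The relative entropy of the two conditional laws, in either order, is therefore at most $c(\|\tau_{2n}-\varsigma\|^2+\|\delta_n(x)\|^2)$. Integrate against $\eta$ and apply Theorem \ref{th-main}.

For the Wasserstein bound, realize both measures with the same $X\sim\eta$ and the same independent noise $G\sim\nu_{0,I}$. The second coordinates then differ by $\delta_n(X)+(\tau_{2n}^{1/2}-\varsigma^{1/2})G$. Take the $L^p$ norm and use \eqref{main1} and \eqref{main2}.\qed

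\subsection*{Proof of Corollary \ref{cor-pot}}

Conditioning $\Pa_{2n}$ on $x=m$, and separately on $y=\ov m$, gives
\[
\nu_{m_{2n},\tau_{2n}}(dy)\propto q(m,y)\,e^{-V_{2n}(y)}dy
\quad\text{and}\quad
\nu_{m_{2n+1},\tau_{2n+1}}(dx)\propto e^{-U_{2n}(x)}\,q(x,\ov m)\,dx.
\]
The two formulae follow by taking logarithms. By Theorem \ref{th-main} and the boundedness of $\tau_n^{-1}$, their linear coefficients converge with error $O(\rho^{n/2})$, and their quadratic coefficients with error $O(\rho^n)$. For the constant terms, \eqref{pot} and \eqref{main2} give
\[
V_{2n+2}(\ov m)-V_{2n}(\ov m)=-\tfrac12\log\det(\ov\sigma^{-1}\sigma_{2n})-\tfrac12\|\sigma_{2n}^{-1/2}(m_{2n}-\ov m)\|^2=O(\rho^n).
\]
Thus $V_{2n}(\ov m)$ converges with error $O(\rho^n)$. The same holds for $U_{2n}(m)$, by the bounds for odd indices. This proves the estimate. Finally, the density of $\Pa_{2n}$ converges pointwise to that of $\Pa_\star$ by \eqref{main3}, which gives the stated factorization.\qed

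\begin{thebibliography}{99}

\bibitem{adm} O.~D. Akyildiz, P. Del Moral and J. Miguez. Gaussian entropic optimal transport: Schr\"odinger bridges and the Sinkhorn algorithm. arXiv:2412.18432, 2024.

\bibitem{bojilov} R. Bojilov and A. Galichon. Matching in closed-form: equilibrium, identification, and comparative statics. \emph{Economic Theory} 61 (2016), 587--609.

\bibitem{chiarini} A. Chiarini, G. Conforti, G. Greco and L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235, 2024.

\bibitem{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975), 146--158.

\bibitem{dm} P. Del Moral. A contraction theory for Sinkhorn and Schr\"odinger bridges via log-Sobolev inequalities. arXiv:2503.15963, 2025.

\bibitem{dh} P. Del Moral and E. Horton. A note on Riccati matrix difference equations. \emph{SIAM J. Control Optim.} 60 (2022). Numbering as in arXiv:2107.12918.

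\bibitem{dj} P. Del Moral and A. Jasra. New trends in the stability of Sinkhorn semigroups. arXiv:2601.12633, 2026.

\bibitem{ferrante} A. Ferrante and B.~C. Levy. Hermitian solutions of the equation $X=Q+NX^{-1}N^*$. \emph{Linear Algebra Appl.} 247 (1996), 359--373.

\bibitem{freulon} P. Freulon, N. Georgakis and V. Panaretos. Entropic optimal transport beyond product reference couplings: the Gaussian case on Euclidean space. arXiv:2507.01709, 2025.

\bibitem{guo} C.-H. Guo and P. Lancaster. Iterative solution of two matrix equations. \emph{Math. Comp.} 68 (1999), 1589--1603.

\bibitem{hemmen} J.~L. van Hemmen and T. Ando. An inequality for trace ideals. \emph{Comm. Math. Phys.} 76 (1980), 143--148.

\bibitem{hotelling} H. Hotelling. Relations between two sets of variates. \emph{Biometrika} 28 (1936), 321--377.

\bibitem{janati} H. Janati, B. Muzellec, G. Peyr\'e and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{Adv. Neural Inf. Process. Syst.} 33 (2020), 10468--10479.

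\bibitem{knight} P.~A. Knight. The Sinkhorn--Knopp algorithm: convergence and applications. \emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 261--275.

\bibitem{le} K. Le, D. Le, H. Nguyen, D. Do, T. Pham and N. Ho. Entropic Gromov--Wasserstein between Gaussian distributions. \emph{Proc. ICML}, PMLR 162 (2022), 12164--12203.

\bibitem{mallasto} A. Mallasto, A. Gerolin and H.~Q. Minh. Entropy-regularized 2-Wasserstein distance between Gaussian measures. \emph{Information Geometry} 5 (2022), 289--323.

\bibitem{vaughan} D.~R. Vaughan. A nonrecursive algebraic solution for the discrete Riccati equation. \emph{IEEE Trans. Automat. Control} 15 (1970), 597--599.

\bibitem{yun} H. Yun. Spectral shrinkage of Gaussian entropic optimal transport. arXiv:2512.19457, 2025.

\end{thebibliography}

\end{document}
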